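# Clipped Gradient Descent Is Instance-Optimal for Well-Conditioned Private Learning near a Reference Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient clipping biases Differentially-Private Stochastic Gradient Descent (DP-SGD). We ask whether a private learner of a different kind could avoid the resulting loss, and we ask this separately for each learning problem. Throughout, records come from an arbitrary finite domain, and the learner holds a public reference distribution whose likelihood ratio to the data distribution is bounded.**

Our algorithm projects each centered per-sample gradient onto an ellipsoid fitted to the reference, adds Gaussian noise, and takes a mirror step. Suppose that per-sample gradients vary at most $K$ times as much as their mean, and that the likelihood ratio lies in $1\pm\eta$ with $\eta\le 1/(128K)$. Then, on every such data distribution that has a stationary point, the final gradient norm is within a *universal constant* of the local minimax error of all algorithms with the same Rényi privacy level (at most 1). The constant does not depend on the dimension, the sample size, the privacy level or the tails. Convexity is not needed.

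For convex losses with condition number $\kappa$ and $\eta\le 1/(128\sqrt\kappa)$, the excess risk is within $O(\kappa)$ of optimal, and within $O(1)$ for least squares. The factor $\kappa$ is necessary for every method that sees the data only through per-sample sums with Gaussian noise and a polynomial total signal-to-noise budget. For an arbitrary likelihood ratio bound $M$, a variant is within $\mathrm{poly}(\kappa,M)$ of the minimax excess risk for the bound $2M$. Finally, in a single step, the usual norm rescaling can lose a power of the dimension under every preconditioner.

## 1. Introduction

Most models trained with Differential Privacy (DP) are trained by DP-SGD [2]. In each iteration, the per-sample gradients are clipped, summed and perturbed with Gaussian noise. The privacy analysis needs no assumption on the model or the data. The price is that the clipped gradient is biased, and the bias does not disappear with more iterations [3], [4].

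Xiao, Xiang, Wang and Devadas [1] argue that this bias is a main obstacle in private learning. They bound it in terms of the *sampling noise* $\tau^2$, the total variance of the per-sample gradient, and they design several ways to reduce $\tau$. Two questions motivate their work. Is the utility loss inherent in methods built from noisy sums, so that a different kind of private optimizer is needed? And what should be clipped, and how?

Worst-case theory says little about either question. Noisy gradient methods are minimax optimal, or nearly so, for several classes of problems [6], [7], [8], [9]. But a minimax bound concerns the hardest problem in a class. It leaves open that, on the problem at hand, another algorithm is better by a power of the dimension. To exclude this we need a lower bound for each loss and each distribution, valid against all private algorithms, together with a clipping rule that attains it.

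### 1.1. Our Contribution

We prove such matching bounds for well-conditioned problems, when a reference distribution $P$ with bounded likelihood ratio to the data distribution $Q$ is public. The competitor is told $Q$ itself. It only has to work on the distributions whose likelihood ratio to $Q$ lies in $1\pm\eta$.

1) **Optimality on each problem.** Under Assumption 3.1, and with an accurate enough reference, one pass of clipped DP-SGD with mirror steps matches every private competitor in gradient norm, up to a universal constant (Corollary 3.4). Both bounds are given by one functional of the per-sample gradient at the solution, which we call the *clipping index*.

2) **How to clip.** Euclidean projection onto an ellipsoid, chosen by a convex program with one parameter, matches every other clipping rule up to constants. It does so simultaneously in bias, sampling variance and noise (Theorem 3.1). Preconditioned rescaling does not have this property (Theorem 6.1).

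3) **The price of noisy sums.** For the excess risk of convex losses, the same algorithm is within $O(\kappa)$ of optimal. Here $\kappa$ is the condition number after the best linear change of variables, so $\kappa=1$ for least squares. No Gaussian aggregation algorithm (Definition 4.1) with a polynomial budget achieves $o(\kappa)$ (Theorems 4.1 and 4.2).

4) **Coarse references.** For these convex problems, any bounded likelihood ratio suffices for a dimension-free comparison with the minimax risk (Theorem 5.1).

Section 2 defines the benchmark and the index. Section 3 contains the algorithm and the main theorems. Sections 4, 5 and 6 examine the roles of the loss, the reference and the clipping operation. We conclude in Section 7, and the proofs are in the appendices.

### 1.2. Related Works

**Clipping Bias and Clipping Geometry**: The bias of norm clipping is analyzed in [1], [3], [4]. Kamath et al. [5] show that bias is unavoidable in worst-case private mean estimation in one dimension. AdaCliP [10], GeoClip [11] and curvature-aware clipping [12] apply a linear map before rescaling. They choose the map by optimizing an upper bound, and do not compare with arbitrary private algorithms. Using a public loss as the mirror map is due to Amid et al. [13]. The optimality of clipped scores among estimators of bounded influence is a classical asymptotic result of Hampel [14].

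**Instance Optimality**: The results of Asi and Duchi [15], McMillan et al. [16] and Dick et al. [17] concern mainly one-dimensional targets. Huang et al. [18] estimate a $d$-dimensional mean with an optimality ratio of order $\sqrt d$. For a fixed set of linear queries and worst-case data, mechanisms based on correlated Gaussian noise are optimal up to polylogarithmic factors [19], and more sharply for large samples [20]. The closest work is that of Nikolov and Tang [21], who prove that Gaussian noise is nearly optimal on every input among *unbiased* mean estimators. Clipping is biased by design, so their theorem does not cover it. We allow biased competitors, and we treat learning, where the target depends nonlinearly on the distribution. Likelihood-ratio neighborhoods were used as a benchmark by Feldman et al. [22]. Some side information is needed for dimension-free bounds, even for Gaussian means [23].

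**Techniques**: We use Hájek's projection [24], and integration by parts against a prior as in tracing lower bounds [8]. The idea that the covariance of a private mechanism supplies an enclosing ellipsoid comes from [20], [21]. Lemma C.1 is a private counterpart of the near-optimality of linear estimators [25], [26]. Theorem 3.1 combines the little Grothendieck inequality [27] with the basic inequality from the analysis of the Lasso. A directional first moment also governs locally private estimation [28]. The hard instance in Theorem 4.2 adapts the hide-and-seek problem [29]; see [30] for related lower bounds on private selection.

## 2. DP-SGD and Instance Optimality

### 2.1. Preliminaries and Notations

**Learning Problem**: Records lie in a finite set $\mathcal Z$, and no bound depends on its size. Reference and data distributions have full support on $\mathcal Z$. The loss $f(w,z)$ is differentiable in $w\in\mathcal W\subseteq\mathbb R^d$, and $F_Q(w)=\mathbb E_Q f(w,z)$. A learner receives $n$ i.i.d. records from $Q$ and outputs a point of $\mathcal W$. We write $\|\cdot\|$ for the $l_2$ norm and $c,C$ for positive universal constants. The root mean square of a random vector $X$ is $\mathrm{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$.

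**Differential Privacy**: Two datasets are adjacent if they differ by replacing one record. Let $p,p'$ be the output laws on adjacent datasets. An algorithm is $(\epsilon,\delta)$-DP if always $p(S)\le e^\epsilon p'(S)+\delta$. It is $(\alpha,\rho)$-Rényi DP (RDP) if always $\mathsf D_\alpha(p\|p')\le\rho$. Adding standard Gaussian noise to a statistic of $l_2$ sensitivity $\mu$ is $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$ [31].

**Definition 2.1** (Privacy Level)**.** *For $\mu\in(0,1]$, an algorithm on $n$ records is $\mu$-private if it is $(2,\mu^2)$-RDP or $(\mu,\mu^2/n)$-DP. Every algorithm is $\infty$-private.*

**Definition 2.2** (Local Minimax Error)**.** *Let $\mathcal N_\eta(Q)=\{(1+h)Q:\ |h|\le\eta,\ \mathbb E_Qh=0\}$. Define*

$$\mathsf R^{\nabla}_{\mu}(Q)=\inf_{\mathcal A}\sup_{Q'\in\mathcal N_\eta(Q)}\mathrm{rms}\big(\nabla F_{Q'}(\hat w)\big),\qquad 
\mathsf R^{\mathrm{ex}}_{\mu}(Q)=\inf_{\mathcal A}\sup_{Q'\in\mathcal N_\eta(Q)}\mathbb E\big[F_{Q'}(\hat w)-\inf F_{Q'}\big],$$

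*where $\mathcal A$ ranges over all $\mu$-private algorithms and $\hat w$ is its output on $n$ records from $Q'$.*

Unless stated otherwise, $0<\eta\le1/2$.

### 2.2. Observation from a Single Step

Let $g:\mathcal Z\to\mathbb R^d$ be the per-sample gradient at some point. We use three norms:

$$\omega_P(g)=\max_{\|v\|\le1}\mathbb E_P|\langle v,g\rangle|,\qquad \|g\|_P=(\mathbb E_P\|g\|^2)^{1/2},$$

$$\Gamma(g)=\min\big\{\sqrt{\operatorname{tr}\Sigma}:\ g(z)g(z)^\top\preceq\Sigma\ \text{ for all } z\big\}.$$

Equivalently, $\omega_P(g)$ is the maximum of $\|\mathbb E_P[sg]\|$ over functions $s:\mathcal Z\to[-1,1]$, and a sign function attains it. The constraint in $\Gamma$ says that each $g(z)$ lies in the ellipsoid $E_\Sigma=\{\Sigma^{1/2}x:\|x\|\le1\}$. To see that $\Gamma$ is convex, note that it is the minimum of $(\operatorname{tr}S+t)/2$ subject to $\begin{pmatrix}S&g(z)\\ g(z)^\top&t\end{pmatrix}\succeq0$ for all $z$.

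A *clipping rule* replaces $g$ by a function $\psi:\mathcal Z\to\mathbb R^d$. Let $\Sigma$ attain $\Gamma(\psi)$. On a batch of $m$ records we release

$$G=\mathbb E_Pg+\frac1m\sum_{i=1}^m\psi(z_i)-\mathbb E_P\psi+\Delta,\qquad \Delta\sim N\Big(0,\frac{4\Sigma}{m^2\mu^2}\Big).\tag{1}$$

This is a Gaussian mechanism of normalized sensitivity at most $\mu$. If the records come from $Q=(1+h)P\in\mathcal N_\eta(P)$, its bias is $-\mathbb E_P[h(g-a-\psi)]$ for any constant $a$. Hence

$$\mathrm{rms}(G-\mathbb E_Qg)\le\eta\,\omega_P(g-a-\psi)+\sqrt{1+\eta}\,\frac{\|\psi\|_P}{\sqrt m}+\frac{2\Gamma(\psi)}{m\mu}.\tag{2}$$

Thus the bias depends on the clipped-off part only through its size in the worst single direction.

**Definition 2.3** (Clipping Index)**.** *With the convention $1/\infty=0$,*

$$\mathcal E_P(g;m)=\min_{\psi,\ a\in\mathbb R^d}\Big\{\eta\,\omega_P(g-a-\psi)+\frac{\|\psi\|_P}{\sqrt m}+\frac{\Gamma(\psi)}{m\mu}\Big\}.$$

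The following properties follow directly from the definition.

- **(E1)** $\mathcal E_P(\cdot\,;m)$ is a seminorm that vanishes on constants, and $\mathcal E_P(g;m)\le\eta\,\omega_P(g)$.
- **(E2)** If $m\le n$, then $\mathcal E_P(g;m)\le(n/m)\,\mathcal E_P(g;n)$.
- **(E3)** If $P'\le MP$, then $\mathcal E_{P'}\le M\mathcal E_P$.
- **(E4)** Dividing $\eta$ by $L\ge1$ divides $\mathcal E_P$ by at most $L$.
- **(E5)** If $Q\in\mathcal N_\eta(P)$, then $\|\mathbb E_Qg-\mathbb E_Pg\|\le\sqrt m\,\mathcal E_P(g;m)$. Indeed, the left side is at most $\eta\,\omega_P(g-a-\psi)+\eta\|\psi\|_P$.

## 3. Theoretical Analysis on Optimal Clipping

### 3.1. Projection Clipping

Let $\mathbb E_Pg=0$. For $\theta\ge0$ define

$$\psi_\theta=\arg\min_\psi\ \tfrac12\|g-\psi\|_P^2+\theta\,\Gamma(\psi),\qquad U(\theta)=\eta\theta+\frac{\|\psi_\theta\|_P}{\sqrt m}+\frac{\Gamma(\psi_\theta)}{m\mu},\tag{3}$$

and let $\Sigma_\theta$ attain $\Gamma(\psi_\theta)$. The minimization is a semidefinite program of size polynomial in $d$ and $|\mathcal Z|$. It uses no private data.

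**Theorem 3.1.** *Let $\mathbb E_Pg=0$ and $\tau=\|g\|_P$.*

*(a) $\psi_\theta(z)$ is the Euclidean projection of $g(z)$ onto $E_{\Sigma_\theta}$, and $\omega_P(g-\psi_\theta)\le\theta$.*

*(b) If a rule $\psi$ has $\omega_P(g-\psi)\le\theta/3$, then $\|\psi_\theta\|_P\le\|\psi\|_P$ and $\Gamma(\psi_\theta)\le3\Gamma(\psi)$.*

*(c) $\ \mathcal E_P(g;m)\le\min_\theta U(\theta)\le\min\big\{6\,\mathcal E_P(g;m),\ (1+\sqrt{\eta/\mu})\,\tau/\sqrt m\big\}$.*

*Proof.* See Appendix A. □

*Projection clipping* is the release (1) in which $\psi=\psi_\theta$ is fitted to $g-\mathbb E_Pg$ and $\theta$ minimizes $U$. By (2) and Theorem 3.1, for all $Q\in\mathcal N_\eta(P)$ it satisfies

$$\mathrm{rms}(G-\mathbb E_Qg)\le12\,\mathcal E_P(g;m).\tag{4}$$

### 3.2. Projection-Clipped DP-SGD

We assume no bound on the gradients or on their moments. We only restrict how they change with $w$.

**Assumption 3.1** (Coherent Gradients)**.** *The set $\nabla F_P(\mathcal W)$ is closed, and for some $K\ge1$ and all $w,w'\in\mathcal W$,*

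$$\omega_P\big(\nabla f(w,\cdot)-\nabla f(w',\cdot)\big)\le K\,\|\nabla F_P(w)-\nabla F_P(w')\|.\tag{5}$$

Convex losses whose mean has condition number $\kappa$ satisfy this with $K=\sqrt\kappa$ (Appendix D). Non-convex $C^2$ losses satisfy it, for some $K$, on a small closed ball around any non-degenerate stationary point of $F_P$.

---

**Algorithm 1** DP-SGD with Projection Clipping

**Input:** $n$ private records, reference $P$, radius $\eta$, privacy level $\mu\in(0,1]$.

1. Let $T=\lfloor\log_2(n+1)\rfloor$, and let $w_0$ minimize $\|\nabla F_P\|$ on $\mathcal W$.
2. **For** $t=0,\dots,T-1$:
   - Take a batch of $2^t$ unused records.
   - Release $G_t$ by projection clipping of $\nabla f(w_t,\cdot)$ on this batch.
   - Choose $w_{t+1}\in\mathcal W$ with $\nabla F_P(w_{t+1})$ closest to $\nabla F_P(w_t)-G_t$.

**Output:** $w_T$.

---

When $F_P$ is strongly convex on $\mathbb R^d$, the update is a mirror step with mirror map $F_P$. For least squares it is a preconditioned gradient step.

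**Theorem 3.2** (Upper Bound)**.** *Algorithm 1 is $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$, and hence $\mu$-private. Suppose that Assumption 3.1 holds and $\eta K\le1/128$. If $Q\in\mathcal N_\eta(P)$ and $\nabla F_Q(w^*)=0$ for some $w^*\in\mathcal W$, then*

$$\mathrm{rms}\big(\nabla F_Q(w_T)\big)\le200\,\mathcal E_Q\big(\nabla f(w^*,\cdot);n\big).$$

*Proof.* See Appendix B. □

**Theorem 3.3** (Lower Bound)**.** *Let $\mu\in(0,1]\cup\{\infty\}$. Suppose that (5) holds with $Q$ in place of $P$, and that $\nabla F_Q(w^*)=0$ for some $w^*\in\mathcal W$. Then*

$$\mathsf R^\nabla_\mu(Q)\ge\frac{c}{\max\{1,\eta K\}}\,\mathcal E_Q\big(\nabla f(w^*,\cdot);n\big).$$

*Proof.* See Appendix C. □

The proof extracts a clipping rule from an arbitrary private learner. The learner first yields an estimator of the gradient at $w^*$, with a relative error caused by nonlinearity. We cancel this error by mixing synthetic records into its input. We then average the estimator's influence function over random tilts of $Q$. Privacy confines the average, apart from a small remainder, to an ellipsoid of small trace, and accuracy makes it close to the gradient.

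**Corollary 3.4** (Instance Optimality)**.** *Under the hypotheses of Theorem 3.2, the output of Algorithm 1 satisfies*

$$\mathrm{rms}\big(\nabla F_Q(w_T)\big)\le C\,\mathsf R^\nabla_\mu(Q)\qquad\text{and}\qquad \mathrm{rms}\big(\nabla F_Q(w_T)\big)\le C\big(1+\sqrt{\eta/\mu}\big)\,\mathsf R^\nabla_\infty(Q).$$

*Proof.* Let $D=\nabla f(w,\cdot)-\nabla f(w',\cdot)$. Then $\omega_Q(D)\le(1+\eta)K\|\mathbb E_PD\|$ and $\|\mathbb E_QD\|\ge(1-\eta K)\|\mathbb E_PD\|$. So (5) holds at $Q$ with constant $2K$, and Theorems 3.2 and 3.3 give the first claim.

Write $\mathcal E^\infty$ for the index with $\mu=\infty$, and let $(\psi,a)$ attain it. Apply (E1) to $g-a-\psi$ and Theorem 3.1(c) to $\psi$ minus its mean. This gives

$$\mathcal E\le\big(1+\sqrt{\eta/\mu}\big)\,\mathcal E^\infty.\tag{6}$$

The second claim follows from Theorem 3.3 with $\mu=\infty$. □

### 3.3. Implications

1) **Other private algorithms.** The competitors in Corollary 3.4 include algorithms with per-sample momentum, error feedback, batch normalization or hidden iterates, and algorithms that use no gradients. Under its hypotheses, none of them gains more than a constant factor uniformly over $\mathcal N_\eta(Q)$.

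2) **The gap to non-private learning.** When $\mu\ge\eta$, Algorithm 1 matches the best *non-private* learner up to a constant, in every dimension. In this model privacy has a cost only when $\mu<\eta$.

3) **Approximate DP.** For $\epsilon\le1$ and $\delta\le\min\{1/2,\epsilon^2/n\}$, taking $\mu=c\epsilon/\sqrt{\log(1/\delta)}$ makes Algorithm 1 $(\epsilon,\delta)$-DP [31]. It is then within $O(\sqrt{\log(1/\delta)})$ of every $(\epsilon,\delta)$-DP competitor.

4) **The index refines sampling noise.** Let $g=(\sigma_js_j)_{j\le d}$, with independent uniform signs $\sigma_j$ and $s_1\ge\dots\ge s_d\ge s_{d+1}=0$. Then, within a factor of 2,

$$\mathcal E_P(g;n)\asymp\min_{0\le k\le d}\Big\{\eta s_{k+1}+\Big(\frac1n\sum_{j\le k}s_j^2\Big)^{1/2}+\frac1{n\mu}\sum_{j\le k}s_j\Big\}.$$

For the upper bound, keep the first $k$ coordinates and use $\Sigma=(\sum_{j\le k}s_j)\operatorname{diag}(s_1,\dots,s_k,0,\dots,0)$. For the lower bound, let $k$ count the $s_j$ that exceed $2\omega_P(g-a-\psi)$. Then $\mathbb E[\sigma_j\psi_j]\ge s_j/2$ for $j\le k$. Moreover, $\|\psi\|_P^2\ge\sum_{j\le k}(\mathbb E[\sigma_j\psi_j])^2$ and $\Gamma(\psi)\ge\sum_{j\le k}\mathbb E[\sigma_j\psi_j]$. In particular, problems with equal $\tau$ can have very different optimal errors.

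## 4. Loss Perspective: Excess Risk and the Condition Number

We call $(f,P)$ *$\kappa$-conditioned* if $\mathcal W=\mathbb R^d$, each $f(\cdot,z)$ is convex, and $F_P$ is $1$-strongly convex and $\kappa$-smooth after some linear change of variables. Excess risk is unaffected by this change, and we run our algorithms in the new variables.

**Theorem 4.1.** *If $(f,P)$ is $\kappa$-conditioned and $\eta\le1/(128\sqrt\kappa)$, then for every $Q\in\mathcal N_\eta(P)$ Algorithm 1 satisfies*

$$\mathbb E\big[F_Q(w_T)-\min F_Q\big]\le C\kappa\,\mathsf R^{\mathrm{ex}}_\mu(Q).$$

*For least squares, $f(w,(x,y))=\frac12(\langle w,x\rangle-y)^2$, this holds with $\kappa=1$ for every $P$.*

*Proof.* See Appendix D. □

The statement for least squares needs no linear model, no tail bound and no bound on the spectrum of the design. For general losses the factor $\kappa$ cannot be removed, even by a much larger class of methods.

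**Definition 4.1** (Gaussian Aggregation Algorithm)**.** *Such an algorithm runs for finitely many rounds. In round $t$ it uses its coins and earlier observations to choose vector-valued maps $\psi_{t,1},\dots,\psi_{t,n}$ on $\mathcal Z$, and it observes $\sum_i\psi_{t,i}(z_i)+N(0,I)$. It has no other access to the data. It has budget $B$ if always $\sum_t\|\psi_{t,i}(z)\|^2\le B$ for all $i$ and $z$.*

Algorithm 1 has budget $\mu^2/4$. DP-SGD has a polynomial budget whenever the number of steps and the inverse noise multiplier are polynomial in $n$. This remains true with subsampling, adaptive preconditioning, per-sample augmentation and the inner-outer momentum of [1].

**Theorem 4.2.** *Fix $\kappa\ge1$, $0<\eta\le1/6$, $\mu\in(0,1]$ and $a>0$. For all large $n$ there is a $\kappa$-conditioned problem $(f,P)$, in dimension $\lceil8n^{a+2}\rceil$, with the following properties.*

*(a) Every Gaussian aggregation algorithm with budget $n^a$ has expected excess risk at least $\eta^2/16$ on some $Q\in\mathcal N_\eta(P)$.*

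*(b) $\mathsf R^{\mathrm{ex}}_\mu(Q)\le24\eta^2/\kappa$ for every $Q\in\mathcal N_\eta(P)$. A single $(\mu,0)$-DP algorithm attains this bound for all these $Q$.*

*Proof.* See Appendix E. □

Together, the two theorems answer the first question of Section 1 for this setting. Abandoning noisy per-sample sums can improve the excess risk by a factor of order $\kappa$, and by no more.

## 5. Data Perspective: A Coarse Reference

The reference need not be accurate. For $M\ge1$, let $\mathcal B_M=\{Q:P/M\le Q\le MP\}$. The difficulty is that the index may be very large at points that are optimal for no distribution in $\mathcal B_M$. We therefore never visit such points.

Start from $Q_0=P$, and in step $t$ do the following.

1. Let $w_t=\arg\min F_{Q_t}$.
2. Release $G_t$ by projection clipping of $\nabla f(w_t,\cdot)$ on an unused batch, with reference $P$ and $\eta=1/2$.
3. Choose $Q_t'\in\mathcal B_M$ with $\nabla F_{Q_t'}(w_t)$ closest to $G_t$.
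4. Set $Q_{t+1}=(1-s)Q_t+sQ_t'$, where $s=1/(\kappa M^2)$.

Let $J=\lceil12\kappa^3M^6\rceil$ and $T=\lfloor\log_2(n/J+1)\rfloor$. For $j=0,\dots,T-1$, epoch $j$ consists of $J$ steps with batch size $2^j$. The output $\hat w$ minimizes the final $F_{Q_t}$.

**Theorem 5.1.** *Let $(f,P)$ be $\kappa$-conditioned and $\mu\in(0,1]$. The procedure is $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$, and*

$$\sup_{Q\in\mathcal B_M}\mathbb E[F_Q(\hat w)-\min F_Q]\le(2\kappa M)^C\inf_{\mathcal A}\sup_{Q\in\mathcal B_{2M}}\mathbb E[F_Q(\mathcal A)-\min F_Q],$$

*where $\mathcal A$ ranges over $\mu$-private algorithms on $n$ records. With an additional factor $1/\mu$, the bound holds when $\mathcal A$ ranges over all algorithms.*

*Proof.* See Appendix F. □

## 6. Clipping Perspective: Rescaling versus Projection

Let $\mathsf{CP}(x)=x/\max\{1,\|x\|\}$. At $\mu=1$, standard and preconditioned clipping [2], [10], [11] release a vector of the form

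$$a'+B\Big(\frac1n\sum_{i=1}^n\mathsf{CP}\big(A(g(z_i)-a)\big)+\frac2nN(0,I)\Big).\tag{7}$$

Rescaling shrinks all coordinates of a gradient by the same factor. A large harmless coordinate can therefore erase a small informative one, and no linear map repairs this.

**Theorem 6.1.** *Let $L\ge2$ be an integer, $d=L^6+1$, $n=L^8$ and $\mu=1$. There are $P$ and $g$ for which projection clipping has rms error at most $36L^{-4}$ on all of $\mathcal N_\eta(P)$. In contrast, for all matrices $A,B$ and vectors $a,a'$, the release (7) has rms error at least $\eta L^{-3}/96$ on some $Q\in\mathcal N_\eta(P)$.*

*Proof.* See Appendix G. □

For fixed $\eta$ the gap has order $d^{1/6}$. The theorem concerns one release. It does not rule out combining several rescaled releases with different matrices.

## 7. Conclusion and Prospects

For well-conditioned problems near a known reference, the bias of projection clipping is, up to a constant, a cost that every private learner must pay in some form. The optimal gradient norm is governed by the clipping index at the solution. For convex excess risk, the largest possible gain from leaving Gaussian aggregation has order $\kappa$.

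These results do not cover general deep networks, which need not satisfy Assumption 3.1 globally. They use the reference distribution itself, the program (3) is expensive on large domains, and the constants are not optimized. A natural next step is to determine how many public samples are needed to fit the ellipsoid. The index also suggests a more precise target than total sampling noise for the architecture and preprocessing methods of [1].

## Appendix A. Proof of Theorem 3.1

Write $\langle\phi,\phi'\rangle_P=\mathbb E_P\langle\phi,\phi'\rangle$ and $r_\theta=g-\psi_\theta$. Since $\Gamma$ is a norm, the optimality condition of (3) is

$$\langle r_\theta,\phi\rangle_P\le\theta\,\Gamma(\phi)\ \text{ for all }\phi,\qquad\langle r_\theta,\psi_\theta\rangle_P=\theta\,\Gamma(\psi_\theta).\tag{8}$$

**(a)** Replacing $\psi_\theta$ by the projection of $g$ onto $E_{\Sigma_\theta}$ increases neither term of the objective in (3). The minimizer is unique, so the two functions coincide. For a unit vector $v$ and a sign function $s$ we have $\Gamma(sv)\le1$. Hence (8) gives $\omega_P(r_\theta)\le\theta$.

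**(b)** Let $\Sigma$ attain $\Gamma(\phi)$, and let $\xi\sim N(0,I)$. For any $r$,

$$\langle r,\phi\rangle_P\le\mathbb E_P\|\Sigma^{1/2}r\|=\sqrt{\pi/2}\ \mathbb E_\xi\mathbb E_P|\langle\Sigma^{1/2}\xi,r\rangle|\le\sqrt{\pi/2}\ \omega_P(r)\,\Gamma(\phi).$$

The case $\theta=0$ is trivial, so let $\theta>0$ and $r=g-\psi$. Then $\langle r,\phi\rangle_P\le\frac\theta2\Gamma(\phi)$ for all $\phi$. Since $\psi_\theta=\psi+r-r_\theta$, (8) gives

$$\|\psi_\theta\|_P^2\le\langle\psi,\psi_\theta\rangle_P+\tfrac\theta2\Gamma(\psi_\theta)-\theta\,\Gamma(\psi_\theta)\le\|\psi\|_P\|\psi_\theta\|_P,$$

$$0\le\langle r-r_\theta,\psi_\theta-\psi\rangle_P\le\tfrac\theta2\big(\Gamma(\psi_\theta)+\Gamma(\psi)\big)-\theta\,\Gamma(\psi_\theta)+\theta\,\Gamma(\psi).$$

These are the two claims.

**(c)** The function $U$ is continuous and at least $\eta\theta$, so its minimum exists. The first inequality follows from (a).

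Let $(\psi,a)$ attain $\mathcal E_P(g;m)$, and put $r=g-a-\psi$. Then $g=(\psi-\mathbb E_P\psi)+(r-\mathbb E_Pr)$. Centering at most doubles $\omega_P$ and $\Gamma$, and it does not increase $\|\cdot\|_P$. Part (b) with $\theta=6\omega_P(r)$ gives $U(\theta)\le6\mathcal E_P(g;m)$.

Finally, (8) gives $0\le\theta\,\Gamma(\psi_\theta)=\langle g-\psi_\theta,\psi_\theta\rangle_P\le\tau^2/4$, and hence also $\|\psi_\theta\|_P\le\tau$. So $U(\theta)\le\eta\theta+\tau/\sqrt m+\tau^2/(4\theta m\mu)$. Taking the infimum over $\theta>0$ completes the proof. □

## Appendix B. Proof of Theorem 3.2

Each record enters at most one release. Given the earlier releases, that release is a Gaussian mechanism of normalized sensitivity at most $\mu$. This proves the privacy claim.

Let $\gamma=\eta K$ and $\mathcal E^*=\mathcal E_P(\nabla f(w^*,\cdot);n)$. Define

$$b(w)=\nabla F_Q(w)-\nabla F_P(w),\quad \hat b_t=G_t-\nabla F_P(w_t),\quad x_t=\|\nabla F_P(w_t)-\nabla F_P(w^*)\|.$$

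By (5), $\|b(w_t)-b(w^*)\|\le\gamma x_t$. The point $w_{t+1}$ minimizes $\|\nabla F_P(w)+\hat b_t\|$. The candidate $w^*$ has value $\|\hat b_t-b(w^*)\|$, because $\nabla F_P(w^*)=-b(w^*)$. Therefore

$$x_{t+1}\le2\|\hat b_t-b(w^*)\|\le2\|\hat b_t-b(w_t)\|+2\gamma x_t.$$

The batch of step $t$ is independent of $w_t$. By (4), (E1), (E2) and (5), the rms of $\hat b_t-b(w_t)$ given $w_t$ is at most

$$12\,\mathcal E_P(\nabla f(w_t,\cdot);2^t)\le12\big(n2^{-t}\mathcal E^*+\gamma x_t\big).$$

With $X_t=\mathrm{rms}(x_t)$, Minkowski's inequality gives

$$X_{t+1}\le26\gamma X_t+24n2^{-t}\mathcal E^*\le\tfrac14X_t+24n2^{-t}\mathcal E^*.$$

The choice of $w_0$ and (E5) give $X_0\le2\|b(w^*)\|\le2\sqrt n\,\mathcal E^*$. Since $n\le2^{T+1}$ and $T\ge1$,

$$X_T\le4^{-T}\cdot2\sqrt n\,\mathcal E^*+24n\,2^{2-T}\mathcal E^*\le193\,\mathcal E^*.$$

Finally, $\|\nabla F_Q(w_T)\|\le(1+\gamma)x_T$, and (E3) gives $\mathcal E^*\le\mathcal E_Q(\nabla f(w^*,\cdot);n)/(1-\eta)$. As $\eta\le\gamma\le1/128$, the resulting constant is below 200. □

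## Appendix C. Proof of Theorem 3.3

We first extract a clipping rule from an estimator of a single gradient.

**Lemma C.1.** *Let $Y$ be an estimator on $m$ records with $\mathrm{rms}(Y-\mathbb E_{Q'}g)\le R$ for all $Q'\in\mathcal N_\eta(Q)$. If $\mu\le1$, assume that for each $i$ the estimator is either $(2,\mu^2)$-RDP or $(\mu,\delta)$-DP with respect to changes of record $i$, where $\delta=2\mu^2/m$. If $\mu=\infty$, assume nothing more. Then $\mathcal E_Q(g;m)\le40R$.*

*Proof.* We may assume $\mathbb E_Qg=0$. Put $N(\phi)=\|\phi\|_Q/\sqrt m+\Gamma(\phi)/(m\mu)$.

**Step 1: influence functions.** Fix $Q'\in\mathcal N_\eta(Q)$ and draw the records from $Q'$. Let $\bar Y=Y-\mathbb EY$ and $S=\mathbb E\bar Y\bar Y^\top$, so that $\operatorname{tr}S\le R^2$. Define

$$\phi_i(z)=\mathbb E[\bar Y\mid z_i=z],\qquad\phi=\sum_i\phi_i.$$

The variables $\phi_i(z_i)$ are the projections of $\bar Y$ onto mutually orthogonal subspaces. Hence $\sum_i\|\phi_i\|_{Q'}^2\le R^2$. Since $Q\le2Q'$, we get $\|\phi\|_Q\le\sqrt{2m}\,R$. For $\mu\le1$ we claim that

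$$\phi=\phi'+\phi'',\qquad N(\phi')\le7R,\qquad\|\phi''\|_Q\le2\mu\sqrt m\,R.\tag{9}$$

For $\mu=\infty$ we already have $N(\phi)\le7R$, and all doubly primed terms below are taken to be zero.

Let $\ell$ be the density of the law of $Y$ given $z_i=z$, relative to the law of $Y$. These two laws are mixtures, with the same weights, of output laws on adjacent or equal datasets. They therefore inherit the privacy inequality. We split $\ell-1=\ell'+\ell''$ as follows.

- In the RDP case take $\ell''=0$. Then $\mathbb E\ell'^2\le e^{\mu^2}-1\le2\mu^2$.
- In the DP case take $\ell''=(\ell-e^\mu)_+$. Privacy gives $\mathbb E\ell''\le\delta$ and $\mathbb E(e^{-\mu}-\ell)_+\le\delta$. Pointwise, $\ell'^2\le(e^\mu-1)^2+2(e^{-\mu}-\ell)_+$. Thus $\mathbb E\ell'^2\le3\mu^2+2\delta\le7\mu^2$.

Set $\phi_i'(z)=\mathbb E[\ell'\bar Y]$ and $\phi_i''(z)=\mathbb E[\ell''\bar Y]$, so that $\phi_i=\phi_i'+\phi_i''$. By Cauchy–Schwarz, $\langle v,\phi_i'(z)\rangle^2\le7\mu^2v^\top Sv$ for all $v$ and $z$. Hence $\Gamma(\phi_i')\le3\mu R$. Since $0\le\ell''\le\ell$, we also have $\|\phi_i''(z)\|^2\le\delta\,\mathbb E[\|\bar Y\|^2\mid z_i=z]$. Hence $\|\phi_i''\|_Q\le\sqrt{2\delta}\,R$.

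Summing over $i$ gives $\Gamma(\phi')\le3m\mu R$ and $\|\phi''\|_Q\le2\mu\sqrt mR$. Then $\|\phi'\|_Q\le\|\phi\|_Q+\|\phi''\|_Q\le4\sqrt mR$. This proves (9).

**Step 2: random tilts.** Fix unit vectors $u(z)\in\mathbb R^{|\mathcal Z|}$, and let $\xi$ be a standard Gaussian vector in that space. Define

$$s_\xi(z)=\sin\langle\xi,u(z)\rangle,\quad c_\xi(z)=\cos\langle\xi,u(z)\rangle,\quad Q_\xi=\Big(1+\frac\eta2(s_\xi-\mathbb E_Qs_\xi)\Big)Q.$$

Then $Q_\xi\in\mathcal N_\eta(Q)$. Let $\phi_\xi$ be the function $\phi$ of Step 1 for $Q_\xi$. Let $\beta(\xi)=\mathbb E_{Q_\xi^m}Y-\mathbb E_{Q_\xi}g$ be the bias, so that $\|\beta(\xi)\|\le R$.

The mean of $Y$ is a polynomial in the record distribution. Its derivative along a signed measure $\nu$ of total mass zero is $\sum_z\nu(z)\phi(z)$. Using $\mathbb E_Qg=0$, the Jacobian of $\beta$ is therefore

$$\nabla\beta(\xi)=\frac\eta2\,\mathbb E_Q\big[(\phi_\xi-\mathbb E_Q\phi_\xi-g)\,c_\xi\,u^\top\big].$$

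We have $\mathbb E_\xi c_\xi(z)=e^{-1/2}$ for every $z$. Consequently,

$$\mathbb E_\xi\nabla\beta=\frac{\eta}{2\sqrt e}\,\mathbb E_Q[(\psi_u-g)u^\top],\qquad\text{where }\ \psi_u=\sqrt e\ \mathbb E_\xi\big[c_\xi(\phi_\xi-\mathbb E_Q\phi_\xi)\big].$$

The map $\beta$ is smooth with bounded derivatives, so Gaussian integration by parts gives $\mathbb E\nabla\beta=\mathbb E[\beta\xi^\top]$. By Bessel's inequality, this matrix has Frobenius norm at most $R$. Thus

$$\big\|\mathbb E_Q[(g-\psi_u)u^\top]\big\|_F\le2\sqrt e\,R/\eta.\tag{10}$$

Let $\mathcal C$ be the compact convex set of functions that admit a splitting as in (9). Centering at most doubles $N$ and $\|\cdot\|_Q$. Pointwise multiplication by $c_\xi$ increases neither. Hence $\psi_u\in2\sqrt e\,\mathcal C$ for every $u$.

**Step 3: one rule for all tilts.** For a positive semidefinite matrix $\Omega$ with unit diagonal, let

$$\Lambda(\psi,\Omega)=\sum_{z,z'}Q(z)Q(z')\,\Omega_{zz'}\,\big\langle g(z)-\psi(z),\,g(z')-\psi(z')\big\rangle.$$

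Each such $\Omega$ is the Gram matrix of some unit vectors $u(z)$, and then $\Lambda(\psi,\Omega)=\|\mathbb E_Q[(g-\psi)u^\top]\|_F^2$. The function $\Lambda$ is convex in $\psi$ and linear in $\Omega$, and the matrices $\Omega$ form a compact convex set. By (10) and the minimax theorem, a single $\psi\in2\sqrt e\,\mathcal C$ satisfies $\Lambda(\psi,\Omega)\le4eR^2/\eta^2$ for all $\Omega$. Taking $\Omega=ss^\top$ for sign functions $s$ gives $\eta\,\omega_Q(g-\psi)\le2\sqrt eR$.

Write $\psi=2\sqrt e(\psi'+\psi'')$, with $\psi'$ and $\psi''$ bounded as in (9). For $\mu\le1$, Theorem 3.1(c) gives $\mathcal E_Q(\psi'';m)\le2\mu(1+\sqrt{\eta/\mu})R\le4R$. By (E1),

$$\mathcal E_Q(g;m)\le2\sqrt e\,(1+7+4)R\le40R.\qquad\square$$

We now prove the theorem. Shrinking $\eta$ can only decrease $\mathsf R^\nabla_\mu(Q)$. By (E4), it therefore suffices to treat the case $\gamma=\eta K\le10^{-4}$. Let $g=\nabla f(w^*,\cdot)$, so that $\mathbb E_Qg=0$, and let $\mathcal E=\mathcal E_Q(g;n)$. Let $\mathcal A$ be a $\mu$-private learner with $\mathrm{rms}(\nabla F_{Q'}(\hat w))\le R$ for all $Q'\in\mathcal N_\eta(Q)$.

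**A learner estimates the gradient at $w^*$.** Let $Q'=(1+h)Q$, $b_h=\mathbb E_Q[hg]=\mathbb E_{Q'}g$, and $V=-\nabla F_Q(\hat w)$. Then

$$V-b_h=-\nabla F_{Q'}(\hat w)+\mathbb E_Q\big[h\,(\nabla f(\hat w,\cdot)-\nabla f(w^*,\cdot))\big].$$

By (5), the last term has norm at most $\gamma\|V\|\le\gamma\|V-b_h\|+\gamma\|b_h\|$. Therefore

$$\mathrm{rms}(V-b_h)\le2R+2\gamma\|b_h\|.\tag{11}$$

**Removing the relative error.** Take $2n$ records from $Q'=(1+h)Q$. Apply projection clipping with reference $Q$ to the first $n$ records. Project the result onto the compact convex set $\{b_{h'}:|h'|\le\eta,\ \mathbb E_Qh'=0\}$, and write the projected point as $b_{\hat h}$. This set contains $b_h$, so (4) gives $\mathrm{rms}(b_{\hat h}-b_h)\le12\mathcal E$.

Independently replace each of the other $n$ records, with probability $1/2$, by a synthetic draw from $(1-\hat h)Q$. Given $\hat h$, the resulting records are i.i.d. from $(1+(h-\hat h)/2)Q\in\mathcal N_\eta(Q)$. Run $\mathcal A$ on them, form $V$, and output $Y=b_{\hat h}+2V$. Since $Y-b_h=2(V-b_{(h-\hat h)/2})$, applying (11) conditionally on $\hat h$ gives

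$$\mathrm{rms}(Y-b_h)\le4R+24\gamma\,\mathcal E.$$

Suppose that $\mu\le1$. With respect to a record in the first half, $Y$ is a post-processing of (1), so it is $(2,\mu^2)$-RDP. With respect to a record in the second half, it inherits the guarantee of $\mathcal A$. Thus Lemma C.1 applies with $m=2n$, as it also does for $\mu=\infty$. Together with (E2), it gives

$$\mathcal E/2\le\mathcal E_Q(g;2n)\le160R+960\gamma\,\mathcal E\le160R+\mathcal E/4.$$

Hence $R\ge\mathcal E/640$. □

## Appendix D. Proof of Theorem 4.1

We first verify Assumption 3.1. The map $\nabla F_P$ is onto $\mathbb R^d$. To prove (5) we may assume that the losses are $C^2$, since mollification preserves convexity and both curvature bounds, and the gradients converge pointwise.

Let $x=w-w'$, and let $H_z\succeq0$ be the average Hessian of $f(\cdot,z)$ on the segment from $w'$ to $w$. Then $H=\mathbb E_PH_z$ satisfies $I\preceq H\preceq\kappa I$. For a unit vector $v$, two applications of Cauchy–Schwarz give

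$$\mathbb E_P|v^\top H_zx|\le(v^\top Hv)^{1/2}(x^\top Hx)^{1/2}\le\sqrt\kappa\,\|Hx\|.$$

This is (5) with $K=\sqrt\kappa$. By scaling, the argument applies whenever the ratio of the two curvature bounds is $\kappa$.

Since each loss is convex, $aP\le Q'\le bP$ implies that $F_{Q'}$ is $a$-strongly convex and $b\kappa$-smooth. Hence, for all $w$ and all $Q'\in\mathcal N_\eta(Q)$,

$$F_Q(w)-\min F_Q\le\|\nabla F_Q(w)\|^2,\qquad\|\nabla F_{Q'}(w)\|^2\le4\kappa\big(F_{Q'}(w)-\min F_{Q'}\big).$$

The second inequality gives $\mathsf R^\nabla_\mu(Q)^2\le4\kappa\,\mathsf R^{\mathrm{ex}}_\mu(Q)$. The first inequality and Corollary 3.4 now give the theorem.

For least squares, restrict $w$ to the span of the features and whiten by $\mathbb E_P[xx^\top]$. The Hessian of $F_P$ then equals the identity. □

## Appendix E. Proof of Theorem 4.2

Let $B=n^a$ and $d=\lceil8n^2B\rceil$, and let $P$ be uniform on $\mathcal Z=\{\pm1\}^d$. Let $\Phi$ be the convex conjugate of

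$$\Phi^*(y)=\sum_{j=1}^d\Big[\frac{y_j^2}{2\kappa}+\frac{1-1/\kappa}{2}\big(|y_j|-\eta/2\big)_+^2\Big].$$

The function $\Phi^*$ is $1/\kappa$-strongly convex and $1$-smooth, and it vanishes at $0$. So $\Phi$ is nonnegative, $1$-strongly convex and $\kappa$-smooth. Put $f(w,z)=\Phi(w)-\langle w,z\rangle$. If $b=\mathbb E_Qz$, the excess risk of $w$ is

$$\Phi(w)+\Phi^*(b)-\langle w,b\rangle.\tag{12}$$

**(b)** Every $\mathcal N_\eta(Q)$ in question lies in $\mathcal N_{3\eta}(P)$. On this set, Bessel's inequality gives $\|b\|\le3\eta$. Hence at most 36 coordinates of $b$ exceed $\eta/2$ in absolute value. Round these toward zero to multiples of $\eta/\sqrt\kappa$, set the others to zero, and call the result $y$. At $w=\nabla\Phi^*(y)$, the excess risk (12) equals

$$\Phi^*(b)-\Phi^*(y)-\langle\nabla\Phi^*(y),b-y\rangle\le\frac{9\eta^2}{2\kappa}+36\cdot\frac{\eta^2}{2\kappa}\le\frac{23\eta^2}{\kappa}.$$

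The points $w$ that can arise in this way form a fixed set $\mathcal K$ with $\log|\mathcal K|=O(\log(d\kappa))$. Each has $\|w\|_1\le108\eta$, so the data-dependent part of its loss is bounded by $108\eta$.

Run the $(\mu,0)$-DP exponential mechanism [32] on $\mathcal K$ with the empirical loss. Its expected empirical suboptimality is $O(\log|\mathcal K|/(n\mu))$. By Hoeffding's inequality, passing to population losses adds $O(\sqrt{\log|\mathcal K|/n})$. For large $n$ these two terms sum to at most $\eta^2/\kappa$.

**(a)** We give the algorithm more information. In round $t$, each record $i$ announces $\psi_{t,i}(z_i)+N(0,I/n)$, with independent noises. The sum of the announcements is the original observation. Let $\Pi$ consist of all announcements and the algorithm's coins.

First draw the data from $P^n$. Compare the law of $\Pi$ with its law when record $i$ announces pure noise. The chain rule for relative entropy gives

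$$I(z_i;\Pi)\le I(z_i;\Pi\mid z_{-i})\le nB/2.$$

Let $m_{ij}=\mathbb E[z_{ij}\mid\Pi]$. The coordinates of $z_i$ are independent, so Pinsker's inequality gives

$$\sum_j\mathbb Em_{ij}^2\le2\sum_jI(z_{ij};\Pi)\le nB.$$

Hence some $j$ has $\sum_i\mathbb Em_{ij}^2\le n^2B/d\le1/8$. Fix it, and let $Q^\pm=(1\pm\eta z_j)P$.

The likelihood of $\Pi$ is a product of factors, each depending on one record. So the records remain independent given $\Pi$. It follows that the density of $\Pi$ under $Q^\pm$, relative to its law under $P$, is $\prod_i(1\pm\eta m_{ij})$. Now use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, together with $\mathbb Em_{ij}=0$:

$$\mathrm{KL}(\Pi_P\,\|\,\Pi_{Q^\pm})\le\eta^2\sum_i\mathbb Em_{ij}^2\le1/8.$$

By Pinsker's inequality and the triangle inequality, the output laws under $Q^+$ and $Q^-$ are within total variation distance $1/2$.

By (12), the two excess risks of any $w$ sum to at least $2\Phi^*(\eta e_j)\ge\eta^2/4$. The two expected excess risks therefore sum to at least $\eta^2/8$, and one of them is at least $\eta^2/16$. □

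## Appendix F. Proof of Theorem 5.1

Privacy follows as in Appendix B. Let $R^2$ be the minimax excess risk on the right side of the theorem. All indices below use $\eta=1/2$. The symbols $\Lambda_1,\Lambda_2$ denote factors of size $(2\kappa M)^{O(1)}$.

**The index is small at every iterate.** By convexity, $Q_t\in\mathcal B_M$. So $F_{Q_t}$ is $1/M$-strongly convex and $\kappa M$-smooth, and by Appendix D, (5) holds at $Q_t$ with $K=M\sqrt\kappa$. Also $\mathcal N_{1/2}(Q_t)\subseteq\mathcal B_{2M}$, where all objectives are $2\kappa M$-smooth. Hence $\mathsf R^\nabla_\mu(Q_t)\le2\sqrt{\kappa M}\,R$. Since $w_t$ is stationary for $Q_t$, Theorem 3.3 and (E3) give

$$\mathcal E_P(\nabla f(w_t,\cdot);n)\le\Lambda_1R\tag{13}$$

on every run. For the non-private benchmark, apply Theorem 3.3 with $\mu=\infty$ and then (6). This gives (13) with $R$ replaced by $2R/\sqrt\mu$, and the rest of the proof is unchanged.

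Fix $Q\in\mathcal B_M$. Let $v_t=\nabla F_{Q_t'}(w_t)$ and $e_t=\|v_t-\nabla F_Q(w_t)\|$. The vector $v_t$ is the projection of $G_t$ onto a convex set that contains $\nabla F_Q(w_t)$, so $e_t\le\|G_t-\nabla F_Q(w_t)\|$. Inequality (2) holds for $Q$ with $M$ in place of both $\eta$ and $1+\eta$. By Theorem 3.1, (E2) and (13), a step with batch size $m$ has $\mathrm{rms}(e_t)\le12M\Lambda_1(n/m)R$.

**Descent.** Let $x=w_{t+1}-w_t$. The gradient of $F_{Q_{t+1}}$ equals $sv_t$ at $w_t$ and vanishes at $w_{t+1}$. Strong convexity and smoothness give

$$\langle v_t,x\rangle\le-\kappa M\|x\|^2,\qquad\|x\|\ge\|v_t\|/(\kappa^2M^3).$$

Let $y_t=F_Q(w_t)-\min F_Q$. By smoothness of $F_Q$,

$$y_{t+1}\le y_t-\frac{\kappa M}2\|x\|^2+e_t\|x\|\le y_t-\frac{\|v_t\|^2}{4\kappa^3M^5}+e_t^2.$$

By strong convexity, $\|v_t\|^2\ge\frac12\|\nabla F_Q(w_t)\|^2-e_t^2\ge y_t/M-e_t^2$. Hence

$$y_{t+1}\le\Big(1-\frac1{4\kappa^3M^6}\Big)y_t+2e_t^2.$$

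Let $Y_j$ be the expected excess risk at the start of epoch $j$. By the choice of $J$,

$$Y_{j+1}\le Y_j/16+\Lambda_2\,n^24^{-j}R^2.$$

Applying (E5) to the tilt $(Q/P-1)/(2M)$ gives $\|\nabla F_Q(w_0)\|\le2M\sqrt n\,\Lambda_1R$. After enlarging $\Lambda_2$, this gives $Y_0\le\Lambda_2nR^2$. Since $n\le2^{T+1}J$, unrolling the recursion gives $Y_T\le CJ^2\Lambda_2R^2$. This also holds when $T=0$. □

## Appendix G. Proof of Theorem 6.1

Let $k=L^6$ and $p=L^{-3}$. A record is a triple $(\sigma,j,t)$ of independent variables. Here $\sigma$ is a uniform sign and $j$ is uniform in $\{1,\dots,k\}$. The variable $t$ is symmetric, with $|t|=L^2$ with probability $p$ and $|t|=1$ otherwise. Let $g=\sigma e_0+te_j\in\mathbb R^{k+1}$.

**Projection.** Take $\psi=\sigma e_0+\operatorname{sign}(t)e_j$. Then $\|\psi\|_P=\sqrt2$, the choice $\Sigma=2I$ gives $\Gamma(\psi)\le2\sqrt k$, and $\omega_P(g-\psi)\le pL^2/\sqrt k=L^{-4}$. So $\mathcal E_P(g;n)\le3L^{-4}$, and (4) gives the first claim.

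**Rescaling.** Let $r=g-a''-B\,\mathsf{CP}(A(g-a))$, with $a''$ chosen so that $\mathbb E_Pr=0$. For a sign function $s$, consider the tilts $\pm\frac\eta2(s-\mathbb E_Ps)$. Under one of them, the bias of (7) has norm at least $\frac\eta2\|\mathbb E_P[sr]\|$. We are therefore done unless $\omega_P(r)\le L^{-3}/48$, which we now assume.

The direction $e_0$ gives $\mathbb E_P|r_0|\le p/48$. Every record has mass at least $p/(4k)$. So at most $k/6$ indices $j$ have a record with $|r_0|>1/2$.

Averaging over the directions $k^{-1/2}(0,\pm1,\dots,\pm1)$ gives $\mathbb E_P|r_j|\le\sqrt k\,\omega_P(r)\le1/48$, where $j$ is the record's own index. Every record with $|t|=1$ has mass at least $1/(8k)$. So at most $k/3$ indices $j$ have such a record with $|r_j|>1/2$.

At least $k/2$ indices avoid both exceptions. Fix one of them, $j$, and fix $\sigma$ so that $y=\sigma-a_0''$ has $|y|\ge1$. Define

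$$x_t=A(\sigma e_0+te_j-a),\qquad N_t=\max\{1,\|x_t\|\},\qquad\lambda(t)=(Bx_t)_0/y.$$

For $t\in\{\pm1,\pm L^2\}$ we have $\lambda(t)/N_t=1-r_0/y\in[1/2,3/2]$. Since $\lambda$ is affine,

$$\tfrac32N_1\ge\lambda(1)\ge\tfrac14\big(\lambda(L^2)+\lambda(-L^2)\big)\ge\tfrac18\big(N_{L^2}+N_{-L^2}\big)\ge\tfrac14L^2\|Ae_j\|.$$

It follows that

$$\|\mathsf{CP}(x_1)-\mathsf{CP}(x_{-1})\|\le2\|x_1-x_{-1}\|/N_1\le24/L^2.$$

On the other hand, $|r_j|\le1/2$ at $t=\pm1$, so coordinate $j$ of $B(\mathsf{CP}(x_1)-\mathsf{CP}(x_{-1}))$ is at least $1$. Thus row $j$ of $B$ has norm at least $L^2/24$.

This holds for at least $k/2$ rows, so $\|B\|_F\ge L^5/34$. The noise in (7) alone then has rms $2\|B\|_F/n\ge L^{-3}/17$. □
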